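# Error-Free Joint Independent Subspace Analysis From Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—The error of second-order joint independent subspace analysis (JISA) is known to decay as $1/T$ with the number of samples $T$. We ask when it can be exactly zero. We consider $K$ noiseless invertible mixtures of $N\ge2$ components, each having the same dimension $m_i$ in every mixture, and we allow the joint covariance of each component to be singular, of rank $r_i$. Let $\rho_i=r_i/m_i$. For generic parameters, exact separation from finitely many samples is possible if and only if $\rho_{\min}(K-\rho_{\max})\ge K$ and, when $K=4$, all components are one-dimensional. Three datasets never suffice. When the condition holds, a linear system and an eigendecomposition separate the components from $\sum_i r_i$ samples, even if they are not independent. Fewer samples often determine the solution. We find their minimal number to within $N-1$ in general, and to within one for one-dimensional components, for two components, or for sufficiently many datasets. We also relate exact separation to the Cramér-Rao lower bound for nearly singular covariances.

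**Index Terms**—Joint blind source separation, independent vector analysis, independent subspace analysis, singular covariance, Khatri-Rao product, sample complexity

## I. INTRODUCTION

Joint independent subspace analysis (JISA) [1] separates several mixtures of multidimensional components by using the dependence between corresponding components in different datasets. Independent vector analysis (IVA) [2] is its one-dimensional case. For Gaussian data, Lahat and Jutten [1] derived the Cramér-Rao lower bound (CRLB) and a contrast function that attains it asymptotically. Identifiability from the population statistics is studied in [3]–[5].

The analysis in [1] assumes that each component has an invertible covariance $\mathbf S_{ii}$ across datasets. Its Fisher information contains $\mathbf S_{ii}^{-1}$, and so becomes unbounded as the dependence between datasets becomes deterministic. One may then hope that the error disappears. However, if all datasets contain the same Gaussian sources, which is the strongest possible dependence, the model is not even identifiable. This raises the question addressed here: *which singular covariances permit separation without any error, and from how many samples?*

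Zero error is known in other settings. Pham and Cardoso [6] observed super-efficiency for nonstationary sources that fall silent. A subspace shared by several noiseless datasets can be found exactly by intersection [7], which does not separate the sources within it. If all mixing matrices are equal, our one-dimensional model becomes a decomposition in rank-$(r_i,r_i,1)$ terms [8]; see [9] for coupled versions. In our case every dataset has its own mixing matrix, every component occurs in every dataset, and no source is silent. To our knowledge, exact separation has not been characterized in this setting.

We give a criterion for prescribed covariances (Proposition 1), a necessary and sufficient condition on generic ranks (Theorem 1), and nearly matching bounds on the sample size (Theorem 2). The sample size can be very small. With ten sources of rank two and a hundred datasets, 13 samples suffice, whereas the contrast of [1] requires an invertible sample covariance and hence at least 1000.

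The linear algebra behind Theorem 1 is that of systems of subspaces, in which four subspaces are the classical critical case [10], [11]. Lemmas 1–3 belong to Schofield's theory of general quiver representations [12], and Lemma 1 parallels an estimate of Reineke [13]. We give direct proofs and do not claim these lemmas as new representation theory. The use of a spare sample in Lemma 4 is in the spirit of Tanigawa's passage from redundant to global rigidity [15].

Throughout, a *block-diagonal* matrix has $K$ diagonal blocks, one per dataset. The Khatri-Rao product $\mathbf S\odot\mathbf R$ has blocks $\mathbf S^{[k,l]}\otimes\mathbf R^{[k,l]}$. A property is *generic* if it holds outside a proper algebraic subset. Dimensions are counted over $\mathbb C$; a generic property then holds for almost all real parameters.

Sec. II states the model. Sec. III treats prescribed covariances, and Sec. IV–V treat generic ones. Sec. VI gives the algorithm, Sec. VII gives examples, and Sec. VIII discusses the limits of the results.

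## II. SINGULAR JISA: MODEL AND PROBLEM FORMULATION

We observe
$$\mathbf x^{[k]}(t)=\sum_{i=1}^N\mathbf A_i^{[k]}\mathbf s_i^{[k]}(t),\qquad 1\le k\le K,\quad 1\le t\le T,$$
where $N\ge2$, $\mathbf s_i^{[k]}(t)\in\mathbb R^{m_i}$, and each $[\mathbf A_1^{[k]}|\cdots|\mathbf A_N^{[k]}]$ is invertible of order $M=\sum_i m_i$. Let $\mathbf s_i(t)$ stack the $K$ vectors $\mathbf s_i^{[k]}(t)$. Its covariance $\mathbf S_{ii}$ has rank $r_i$, with $m_i\le r_i\le Km_i$, and range $\mathcal U_i$. We write
$$c_i=Km_i-r_i,\qquad \rho_i=r_i/m_i,\qquad R=\sum_i r_i .$$

Thus $\mathbf s_i(t)=\mathbf U_i\mathbf v_i(t)$, where $\mathbf U_i$ is $Km_i\times r_i$ with row blocks $\mathbf U_i^{[k]}$. Let $\mathbf F_i=[\mathbf F_i^{[1]}|\cdots|\mathbf F_i^{[K]}]$ be a $c_i\times Km_i$ matrix with kernel $\mathcal U_i$. With $\mathbf A_i=\bigoplus_k\mathbf A_i^{[k]}$ and $\mathbf V_i=[\mathbf v_i(1),\dots,\mathbf v_i(T)]$, the $KM\times T$ data matrix is
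$$\mathbf Y=\sum_{i=1}^N\mathbf A_i\mathbf U_i\mathbf V_i .\tag{1}$$
Its columns lie in the $R$-dimensional space $\mathcal U=\bigoplus_i\mathbf A_i\mathcal U_i$.

As in [1], the targets are the block-diagonal oblique projectors $\mathbf P_i$, defined by $\mathbf P_i\mathbf A_j=\delta_{ij}\mathbf A_i$. The components are the matrices $\mathbf P_i\mathbf Y$. Let $\theta$ collect the free entries of all $\mathbf A_i,\mathbf U_i,\mathbf V_i$.

**Definition 1.** $T$ samples allow *exact separation* if some measurable function of $\mathbf Y$ equals the unordered set $\{\mathbf P_1,\dots,\mathbf P_N\}$ for almost every $\theta$. The function may depend on $K$ and on the $m_i,r_i$. We denote the least such $T$ by $T^*$, with $T^*=\infty$ if there is none.

Since samples can be discarded, every $T\ge T^*$ allows exact separation. By Fubini's theorem, Definition 1 is equivalent to zero error with probability one, for almost all $\mathbf A_i,\mathbf U_i$, when the entries of the $\mathbf V_i$ are independent standard Gaussians. It implies the same for every joint density of the $\mathbf V_i$. Our positive results therefore need no independence, either between components or between samples.

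## III. PRESCRIBED COVARIANCES

### A. A Criterion for Zero Error

Let $\mathbf E_{ij}=\bigoplus_k\mathbf E_{ij}^{[k]}$, with blocks of size $m_i\times m_j$, describe a leakage of component $j$ into component $i$. The leakage leaves the support of the data unchanged if $\mathbf E_{ij}\mathcal U_j\subseteq\mathcal U_i$, that is, if
$$\sum_{k=1}^K\mathbf F_i^{[k]}\mathbf E_{ij}^{[k]}\mathbf U_j^{[k]}=\mathbf 0.\tag{2}$$
Let $\mathbf\Pi_i$ be the orthogonal projector onto $\ker\mathbf S_{ii}$. The quadratic form of $\mathbf S_{jj}\odot\mathbf\Pi_i$ at the vectorized blocks of $\mathbf E_{ij}$ is $\operatorname{tr}\{\mathbf E_{ij}^\top\mathbf\Pi_i\mathbf E_{ij}\mathbf S_{jj}\}$. Hence (2) has a nonzero solution exactly when $\mathbf S_{jj}\odot\mathbf\Pi_i$ is singular.

We call $(\mathcal U_1,\dots,\mathcal U_N)$ *rigid* if the only solutions of (2) are zero for $i\ne j$, and multiples of the identity for $i=j$.

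**Proposition 1.**

*(a) Suppose that $\mathbf S_{jj}\odot\mathbf\Pi_i$ is singular for some $i\neq j$. For independent Gaussian components and any finite $T$, no estimator returns $\{\mathbf P_i\}$ with probability one for all mixing matrices, even if it knows the source covariances. This case always occurs when $K\le3$.*

*(b) If $(\mathcal U_i)$ is rigid, the block-diagonal matrices that map $\mathcal U$ into itself are exactly the linear combinations of $\mathbf P_1,\dots,\mathbf P_N$.*

*Proof.* (a) Take a nonzero solution of (2), and replace $\mathbf A_j$ by $\mathbf A_j+\epsilon\mathbf A_i\mathbf E_{ij}$. For small $\epsilon\ne0$ this changes the set of projectors but not $\mathcal U$. The two Gaussian laws have the same support and thus the same null sets, so no estimator is almost surely correct under both.

System (2) has $c_ir_j$ equations and $Km_im_j$ unknowns. To avoid case (a), we therefore need $\rho_j(K-\rho_i)\ge K$ for all $i\ne j$. This is equivalent to
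$$\rho_{\min}(K-\rho_{\max})\ge K .\tag{3}$$
The left side is at most $K^2/4$, so $K\ge4$.

(b) A block-diagonal $\mathbf B$ has a unique expansion $\mathbf B\mathbf A_j=\sum_i\mathbf A_i\mathbf E_{ij}$. It preserves $\mathcal U$ exactly when every $\mathbf E_{ij}$ satisfies (2). ∎

### B. Link With the CRLB

For invertible covariances, the asymptotic covariance of the errors $(\mathbf E_{ij},\mathbf E_{ji})$ is $\mathcal H^{-1}/T$, where [1, (33), (38)]
$$\mathcal H=\begin{bmatrix}\mathbf S_{jj}\odot\mathbf S_{ii}^{-1}&\mathcal T\\ \mathcal T^\top&\mathbf S_{ii}\odot\mathbf S_{jj}^{-1}\end{bmatrix}\succeq\mathbf 0$$
and $\mathcal T$ is the permutation matrix that transposes each block. We set $\operatorname{tr}\mathcal H^{-1}=\infty$ if $\mathcal H$ is singular.

**Proposition 2.** *Fix $i\ne j$.*

*(a) Add $\epsilon\mathbf I$ to the possibly singular $\mathbf S_{ii}$ and $\mathbf S_{jj}$, and let $\epsilon\downarrow0$. If both $\mathbf S_{jj}\odot\mathbf\Pi_i$ and $\mathbf S_{ii}\odot\mathbf\Pi_j$ are invertible, then*
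$$\mathcal H^{-1}=\epsilon\,\big[(\mathbf S_{jj}\odot\mathbf\Pi_i)^{-1}\oplus(\mathbf S_{ii}\odot\mathbf\Pi_j)^{-1}\big]+O(\epsilon^2).$$
*Otherwise $\operatorname{tr}\mathcal H^{-1}$ stays bounded away from zero.*

*(b) Over all positive definite covariances whose diagonal blocks are identities, the infimum of $\operatorname{tr}\mathcal H^{-1}$ is $2m_im_j$ for $K=2$, and zero for $K\ge3$.*

The proof is in Appendix A. With two datasets, the bound has a universal floor. With three, it can be made arbitrarily small, but the error cannot vanish. We next show that the error can vanish with four.

## IV. GENERIC EXACT SEPARATION

### A. Admissible Ranks

**Theorem 1.** *$T^*$ is finite if and only if (3) holds and, when $K=4$, all $m_i=1$. In that case $(\mathcal U_i)$ is generically rigid and $T^*\le R$.*

Identical sources in all datasets ($\rho_i=1$) violate (3), as do invertible covariances ($\rho_i=K$). For IVA with a common rank $r$, the condition is $2\le r\le K-2$.

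### B. Minimal Sample Size

When (3) holds, define
$$\tau_{ij}=\frac{Km_im_j}{c_i},\qquad T_0=\max_i\Big(r_i+\Big\lceil\sum_{j\ne i}\tau_{ij}\Big\rceil\Big).\tag{4}$$
Note that (3) implies $\tau_{ij}\le r_j$.

**Theorem 2.** *Suppose that $T^*$ is finite. Then*
$$T_0\le T^*\le 1+\max_i\Big(r_i+\sum_{j\ne i}\lceil\tau_{ij}\rceil\Big)\le T_0+N-1 .$$
*Moreover, $T^*\in\{T_0,T_0+1\}$ in each of the following cases:*

1. *$N=2$;*
2. *all $m_i=1$;*
3. *$K\ge\rho_{\max}M$, in which case $T_0=M+1+\max_i(r_i-m_i)$.*

In the last case, the number of samples exceeds the number of sensors of a single dataset by at most $2+\max_i(r_i-m_i)$.

## V. DERIVATION OF THE MAIN RESULTS

### A. Generic Rigidity

The following two lemmas are proved in Appendix B.

**Lemma 1.** *Let $\mathbf F^{[1]},\dots,\mathbf F^{[K]}$ be generic $c\times m$ matrices. Let $\mu>0$ satisfy $\mu(K-\mu)\ge K$ and $c\ge\mu m$. For all subspaces $\mathcal G_k\subseteq\mathbb C^m$ with mean dimension $\delta>0$,*
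$$\dim\sum_k\mathbf F^{[k]}\mathcal G_k\ge\mu\delta .$$
*If $c=\mu m$, and either $\mu(K-\mu)>K$ or $m=1$, then equality forces $\delta=m$.*

**Lemma 2.** *Let $\mathbf F^{[k]}$ be generic $c\times m$ matrices and $\mathbf H^{[k]}$ generic $n\times r$ matrices. Suppose that $\mu=c/m$ satisfies $\mu(K-\mu)\ge K$ and that $cr\ge Kmn$. Then $\sum_k\mathbf F^{[k]}\mathbf E^{[k]}\mathbf H^{[k]}=\mathbf 0$ implies that all $\mathbf E^{[k]}$ vanish.*

A generic $\mathcal U_i$ may be specified by a generic $\mathbf U_i$ or by a generic $\mathbf F_i$. We use both descriptions.

**Lemma 3.** *Under the conditions of Theorem 1, generic $(\mathcal U_i)$ are rigid.*

*Proof.* Condition (3) gives $\rho_i(K-\rho_i)\ge K$ for each $i$. For $i\ne j$, Lemma 2 with $\mu=K-\rho_i$ shows that (2) has only the zero solution.

Now let $i=j$. For $K\ge5$, the equation $\rho(K-\rho)=K$ has no rational root, since its discriminant lies strictly between $(K-3)^2$ and $(K-2)^2$. Thus either $\rho_i(K-\rho_i)>K$ or $m_i=1$.

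Suppose that (2) has a nonscalar solution. Subtracting an eigenvalue gives a nonzero singular complex solution $\mathbf E$, of rank $K\delta$ with $0<\delta<m_i$. Apply Lemma 1 to the $\mathbf F_i^{[k]}$ and the ranges of the blocks of $\mathbf E$, and then to the $\mathbf U_i^{[k]\top}$ and the ranges of the transposed blocks. This gives
$$\operatorname{rank}(\mathbf F_i\mathbf E)\ge(K-\rho_i)\delta,\qquad\operatorname{rank}(\mathbf E\mathbf U_i)\ge\rho_i\delta .$$
Since $\mathbf F_i\mathbf E\mathbf U_i=\mathbf 0$, these ranks sum to at most $K\delta$. Both inequalities are therefore equalities, and Lemma 1 gives $\delta=m_i$, a contradiction. ∎

### B. From First-Order Conditions to Global Uniqueness

Assume $T\ge\max_ir_i$. Let the $T-r_i$ columns of $\mathbf Q_i$ span $\ker\mathbf V_i$, and define the linear map
$$\mathcal L_i\big((\mathbf E_{ij})_{j\ne i}\big)=\mathbf F_i\sum_{j\ne i}\mathbf E_{ij}\mathbf U_j\mathbf Z_j,\qquad \mathbf Z_j=\mathbf V_j\mathbf Q_i .\tag{5}$$
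For fixed $i$, the $\mathbf Z_j$ are generic $r_j\times(T-r_i)$ matrices.

**Lemma 4.**

*(a) If some $\mathcal L_i$ is generically not injective, then $T^*>T$.*

*(b) If all $\mathcal L_i$ are generically injective and $(\mathcal U_i)$ is generically rigid, then $T^*\le T+1$.*

*Proof.* Write a variation of the mixing matrices as $\dot{\mathbf A}_j=\sum_i\mathbf A_i\mathbf E_{ij}$. Then $\dot{\mathbf Y}=\sum_i\mathbf A_i\dot{\mathbf Y}_i$, where
$$\dot{\mathbf Y}_i=\sum_{j\ne i}\mathbf E_{ij}\mathbf U_j\mathbf V_j+(\mathbf E_{ii}\mathbf U_i+\dot{\mathbf U}_i)\mathbf V_i+\mathbf U_i\dot{\mathbf V}_i .\tag{6}$$
The matrices $\dot{\mathbf U}_i\mathbf V_i+\mathbf U_i\dot{\mathbf V}_i$ are exactly the matrices $\mathbf W$ with $\mathbf F_i\mathbf W\mathbf Q_i=\mathbf 0$.

(a) A nonzero element of $\ker\mathcal L_i$ can thus be completed to a variation with $\dot{\mathbf Y}=\mathbf 0$. It has $\dot{\mathbf P}_i\mathbf A_j=-\mathbf A_i\mathbf E_{ij}\ne\mathbf 0$ for some $j$.

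Near a generic real $\theta$, the constant rank theorem provides coordinates $(u,w)$ in which the fibres of $\theta\mapsto\mathbf Y$ are the sets of constant $u$. If exact separation were possible, Fubini's theorem and continuity would make each $\mathbf P_i$ locally independent of $w$. Then $\dot{\mathbf Y}=\mathbf 0$ would imply $\dot{\mathbf P}_i=\mathbf 0$, a contradiction.

(b) Take $T+1$ samples. Let $\mathcal V$ be the Zariski closure of the set of matrices (1). For generic $\theta$, the matrix $\mathbf Y$ is a smooth point of $\mathcal V$, and the tangent space there consists of the variations $\dot{\mathbf Y}$ at $\theta$.

Consider a tangent vector whose first $T$ columns vanish. Restrict (6) to these columns, and multiply it by $\mathbf F_i$ and $\mathbf Q_i$. Injectivity of $\mathcal L_i$ gives $\mathbf E_{ij}=\mathbf 0$ for $j\ne i$. The first $T$ columns of $\mathbf V_i$ have rank $r_i$, so we also obtain $\mathbf F_i(\mathbf E_{ii}\mathbf U_i+\dot{\mathbf U}_i)=\mathbf 0$. By (6), the last column of the tangent vector lies in $\mathcal U$.

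Now let $\theta'$ be any other representation (1) of $\mathbf Y$ with invertible mixing matrices. We may choose its $\mathbf U_i'$ to have full column rank, so that $\dim\mathcal U'=R$. Adding any vector of $\mathcal U'$ to the last column of $\mathbf Y$ gives a point of $\mathcal V$. These directions are therefore tangent, and $\mathcal U'\subseteq\mathcal U$. The dimensions agree, so $\mathcal U'=\mathcal U$.

Each $\mathbf P_i'$ consequently preserves $\mathcal U$. By Proposition 1(b), it is a combination of the $\mathbf P_j$, and being idempotent it is a sum of some of them. The $N$ matrices $\mathbf P_i'$ are nonzero and sum to $\mathbf I$, so they are a permutation of the $\mathbf P_i$. Thus $\mathbf Y$ determines the projectors. The resulting function is semialgebraic, hence measurable. ∎

### C. Proof of Theorem 1

If (3) fails, some system (2) with $i\ne j$ has more unknowns than equations. Then $\mathcal L_i$ is not injective for any $T$, and Lemma 4(a) gives $T^*=\infty$. The case $K=4$ with some $m_i>1$ is excluded in Appendix C.

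In the remaining cases, Lemma 3 gives rigidity. For $T\ge R$, the column space of $\mathbf Y$ is generically $\mathcal U$, which determines the projectors by Proposition 1(b). ∎

### D. Proof of Theorem 2

Put $t=T-r_i$. The map $\mathcal L_i$ goes from dimension $Km_i(M-m_i)$ to dimension $c_it$, so injectivity requires $t\ge\sum_{j\ne i}\tau_{ij}$. Lemma 4(a), applied at $T=T_0-1\ge\max_i r_i$, gives the lower bound.

For the upper bounds, Lemma 4(b) reduces the problem to generic injectivity of each $\mathcal L_i$. Injectivity is a Zariski-open condition, so one successful choice of $\mathbf F_i,\mathbf U_j,\mathbf Z_j$ suffices. It persists when columns are added.

*General case.* Let $t=\sum_{j\ne i}\lceil\tau_{ij}\rceil$, and reserve $\lceil\tau_{ij}\rceil\le r_j$ columns for each $j$. Choose $\mathbf Z_j$ to place that many columns of $\mathbf U_j$ in the reserved positions and zeros elsewhere. The equation $\mathcal L_i=\mathbf 0$ splits into $N-1$ systems, each of which has only the zero solution by Lemma 2. Rounding the $N-1$ terms separately costs at most $N-2$. This proves the general bound, and also case 1.

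*Case 2.* Here $\tau_{ij}=\tau=K/c_i$. Let $t\ge(N-1)\tau$. Fix generic columns $\mathbf f^{[k]}$ of $\mathbf F_i$ and generic $\mathbf Z_j$, with row spaces $\mathcal Z_j$. The images under $\mathcal L_i$ of the coordinate vectors are $\mathbf f^{[k]}\mathbf U_j^{[k]}\mathbf Z_j$. By choosing the rows $\mathbf U_j^{[k]}$, we can pick them freely in the spaces $\mathbf f^{[k]}\otimes\mathcal Z_j$.

Rado's theorem [14] states that independent vectors can be picked, one from each of finitely many subspaces, if and only if every $q$ of these subspaces span dimension at least $q$.

Take a subfamily that uses $q_j$ values of $k$ with index $j$. The corresponding $\mathbf f^{[k]}$ span dimension $b_j=\min(c_i,q_j)\ge q_j/\tau$. Number the indices $j\ne i$ from $1$ to $N-1$ so that $b_1\ge b_2\ge\cdots$. Let $t_j$ be the increase in dimension when $\mathcal Z_j$ is added to $\mathcal Z_1+\dots+\mathcal Z_{j-1}$. Then
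$$t_1+\dots+t_j=\min(t,\,r_1+\dots+r_j)\ge j\tau .$$
Modulo $\mathbb R^{c_i}\otimes(\mathcal Z_1+\dots+\mathcal Z_{j-1})$, the subspaces with index $j$ span dimension $b_jt_j$. Summation by parts now shows that the subfamily spans dimension at least
$$\sum_jb_jt_j\ge\tau\sum_jb_j\ge\sum_jq_j .$$
Rado's condition holds, so $\mathcal L_i$ is generically injective.

*Case 3.* Put $n=M-m_i$. Since $K\ge\rho_i(n+1)$,
$$n<\sum_{j\ne i}\tau_{ij}=n+\frac{n\rho_i}{K-\rho_i}\le n+1 .$$
This gives the formula for $T_0$. Take $t=n+1$. By (3), $r_j\ge m_j+1$, so we may choose $\mathbf U_j^{[k]}=[\mathbf I,\mathbf b_j^{[k]},\mathbf 0]$ with an arbitrary column $\mathbf b_j^{[k]}$. Let $\mathbf Z_j$ send the first $m_j$ columns to positions reserved for $j$, and the next column to the common last position. Then (5) becomes
$$\sum_k\mathbf F_i^{[k]}\mathbf E^{[k]}[\mathbf I_n,\mathbf b^{[k]}],$$
where $\mathbf E^{[k]}$ concatenates the $\mathbf E_{ij}^{[k]}$ and $\mathbf b^{[k]}$ is arbitrary. A generic $n\times(n+1)$ matrix is an invertible matrix times $[\mathbf I_n,\mathbf b]$, and the invertible factor can be absorbed into $\mathbf E^{[k]}$. Lemma 2 gives injectivity. ∎

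## VI. ALGORITHM

**Algorithm 1** (exact JISA for $T\ge R$)

1. Compute a matrix $\mathbf F$ whose rows span the left null space of $\mathbf Y$.
2. Solve the linear system $\mathbf F\mathbf B\mathbf Y=\mathbf 0$ for block-diagonal $\mathbf B$.
3. Draw a solution $\mathbf B$ from a Gaussian law supported on the whole solution space.
4. Return the spectral projectors of $\mathbf B$.

Suppose that $(\mathcal U_i)$ is rigid and that the stacked $\mathbf V_i$ have rank $R$. By Proposition 1(b), $\mathbf B=\sum_i\beta_i\mathbf P_i$, and the $\beta_i$ are almost surely distinct. The output is therefore exact for all invertible mixing matrices.

The algorithm needs no initialization and no knowledge of $N$, $m_i$ or $r_i$. It uses only the range of the sample covariance. Diagonalizing a random element of an algebra is a standard device in block diagonalization; see, e.g., [16].

## VII. EXAMPLES

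*Four datasets.* Let $m_i=1$, and let $\mathbf U_i$ have rows $(1,0)$, $(0,1)$, $(1,1)$, $(1,\lambda_i)$. For $\mathbf E_{ij}=\operatorname{diag}(e_1,\dots,e_4)$, system (2) reads
$$e_1=e_2=e_3=e_4,\qquad(\lambda_i-\lambda_j)e_1=0 .$$
The model is rigid exactly when the $\lambda_i$ are distinct. These numbers are cross-ratios, so they are unaffected by rescaling the sources. Here $T_0=R$, and hence $T^*=2N$.

*Ten sources of rank two.* By Theorem 2, $T^*$ is $T_0$ or $T_0+1$. The last row of the table is the least sample size at which a sample covariance of this size can be invertible.

| $K$ | 4 | 5 | 8 | 20 | 100 |
|---|---|---|---|---|---|
| $T_0$ | 20 | 17 | 14 | 12 | 12 |
| $KM$ | 40 | 50 | 80 | 200 | 1000 |

*Multidimensional components.* Take $K=5$ and dimensions $(6,5,1)$, as in an experiment of [1], but with ranks $(12,10,2)$. Then $22\le T^*\le24$, while $KM=60$.

## VIII. DISCUSSION

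In the singular model, each component is recognized by the linear relations that it satisfies across datasets. The component must have enough such relations to reject the others, and enough rank to be rejected by them. Condition (3) is the exact balance between these requirements.

Theorem 1 settles the generic question of which ranks permit zero error. Theorem 2 leaves a gap of one sample in its three special cases, and of up to $N-1$ samples otherwise. For $T<R$ we prove uniqueness but give no efficient algorithm. Finally, exact singularity is an idealization. Proposition 2 shows that the same Khatri-Rao matrices govern the asymptotic error near it, but it is not a finite-sample noise guarantee.

## APPENDIX A: PROOF OF PROPOSITION 2

(a) We have $(\mathbf S_{ii}+\epsilon\mathbf I)^{-1}=\epsilon^{-1}\mathbf\Pi_i+O(1)$. Hence
$$\mathcal H=\epsilon^{-1}\big[(\mathbf S_{jj}\odot\mathbf\Pi_i)\oplus(\mathbf S_{ii}\odot\mathbf\Pi_j)\big]+O(1).$$
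If the bracket is invertible, the expansion follows. Otherwise, a unit vector $\mathbf e$ in its kernel has $\mathbf e^\top\mathcal H\mathbf e=O(1)$, and $\operatorname{tr}\mathcal H^{-1}\ge1/(\mathbf e^\top\mathcal H\mathbf e)$.

(b) Let $K=2$. Orthogonal changes of basis diagonalize the off-diagonal blocks of $\mathbf S_{ii}$ and $\mathbf S_{jj}$ without changing $\operatorname{tr}\mathcal H^{-1}$. The problem splits into $m_im_j$ scalar problems, each with canonical correlations $a,b\in[0,1)$. In the basis $(1,\pm1)$, each of these gives the two matrices
$$\begin{bmatrix}\frac{1\mp ab}{1-a^2}&1\\1&\frac{1\mp ab}{1-b^2}\end{bmatrix}.$$
With $x=a^2$ and $y=b^2$, the traces of their inverses sum to
$$\frac{2\,(2-x-y)(x+y-2xy)}{(x-y)^2}.$$
Both factors in parentheses in the numerator are at least $|x-y|$. The sum is therefore at least $2$, and it tends to $2$ as $x\to1$.

Let $K\ge3$. Take an orthonormal basis $\mathbf o_1,\dots,\mathbf o_K$ with $\mathbf o_1=\mathbf 1/\sqrt K$. Let $\mathbf\Sigma_i$ have these eigenvectors, with eigenvalues $\lambda_{i1}=1$, $\lambda_{i2}=\epsilon^i$, and $\lambda_{iq}=\epsilon^{N+1-i}$ for $q\ge3$. With $\circ$ the entrywise product,
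$$\mathbf\Sigma_j\circ\mathbf\Sigma_i^{-1}=\sum_{p,q}\frac{\lambda_{jp}}{\lambda_{iq}}(\mathbf o_p\circ\mathbf o_q)(\mathbf o_p\circ\mathbf o_q)^\top .$$
The terms with $p=1$, $q\ge2$ have weights at least $1/\epsilon$, and their vectors span $\mathbf 1^\perp$. The term $p=q=2$ if $j<i$, or $p=q=3$ if $j>i$, also has weight at least $1/\epsilon$, and its vector is outside $\mathbf 1^\perp$. So the smallest eigenvalue diverges as $\epsilon\to0$.

The diagonal entries of $\mathbf\Sigma_i$ tend to $1/K$, so normalizing them preserves this divergence. Taking $\mathbf S_{ii}$ to be the normalized $\mathbf\Sigma_i\otimes\mathbf I_{m_i}$ gives $\mathcal H^{-1}\to\mathbf 0$. ∎

## APPENDIX B: PROOFS OF LEMMAS 1 AND 2

*Lemma 1.* Let $d_k=\dim\mathcal G_k$, $d=K\delta$, and $b=\dim\sum_k\mathbf F^{[k]}\mathcal G_k$. For fixed subspaces, this value of $b$ imposes codimension $(c-b)(d-b)$ on the $\mathbf F^{[k]}$. The subspaces vary in dimension $\sum_kd_k(m-d_k)\le K\delta(m-\delta)$. There are finitely many types $(d_1,\dots,d_K,b)$. For generic matrices, all choices of subspaces therefore satisfy
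$$(c-b)(K\delta-b)\le K\delta(m-\delta).\tag{7}$$

If $b<\mu\delta$, the left side exceeds $\mu(K-\mu)\delta(m-\delta)$, which contradicts (7). If $b=\mu\delta$ and $c=\mu m$, the left side equals this quantity. When $\mu(K-\mu)>K$, (7) then forces $\delta=m$. When $m=1$, we have $b=\min(c,d)$ and $c<K$, so $b=cd/K$ forces $d=K$. ∎

*Lemma 2.* Put $\nu=K/\mu$. Then $\nu(K-\nu)\ge K$ and $r\ge\nu n$. Consider a nonzero solution whose blocks have ranks $d_k$, and let $d=\sum_kd_k=K\delta$. Take full-rank factorizations $\mathbf E^{[k]}=\mathbf G_k\mathbf G_k'$.

Let $\widetilde{\mathbf F}$ be the $c\times d$ concatenation of the $\mathbf F^{[k]}\mathbf G_k$, and let $\widetilde{\mathbf H}$ be the $d\times r$ stack of the $\mathbf G_k'\mathbf H^{[k]}$. Denote their ranks by $b$ and $a$, respectively. Then $\widetilde{\mathbf F}\widetilde{\mathbf H}=\mathbf 0$, so $a+b\le d$. By Lemma 1, we need only consider types with $b\ge\mu\delta$ and $a\ge\nu\delta$.

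For fixed $\mathbf E^{[k]}$, the map $(\mathbf F,\mathbf H)\mapsto(\widetilde{\mathbf F},\widetilde{\mathbf H})$ is linear and onto. Pairs with these ranks and zero product have codimension
$$(c-b)(d-b)+rb+(r-a)(d-a-b)\ \ge\ cr-(c-b)(r-a).\tag{8}$$
The three terms on the left impose, in order, the rank of $\widetilde{\mathbf F}$, the vanishing of the product, and the rank of $\widetilde{\mathbf H}$. The inequality uses $d\ge a+b$. Furthermore,
$$(c-b)(r-a)\le\mu(m-\delta)\big[(r-\nu n)+\nu(n-\delta)\big]\le cr-Kmn+K(m-\delta)(n-\delta).$$
The codimension (8) is thus at least
$$Kmn-K(m-\delta)(n-\delta)=K\delta(m+n-\delta)\ge\sum_kd_k(m+n-d_k).$$
The last sum is the dimension of the set of tuples $(\mathbf E^{[k]})$ with the given ranks.

Consequently, the solutions $(\mathbf F,\mathbf H,\mathbf E)$ of this type form a set whose dimension is at most that of the space of all $(\mathbf F,\mathbf H)$. Its nonempty fibres over $(\mathbf F,\mathbf H)$ have positive dimension, since $\mathbf E$ can be rescaled. Its projection therefore lies in a proper algebraic subset. Taking the finite union over types proves the lemma. ∎

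## APPENDIX C: MULTIDIMENSIONAL COMPONENTS IN FOUR DATASETS

For $K=4$, condition (3) forces $r_i=2m_i$. Consider the changes of basis $\mathbf U_i\mapsto\mathbf D_i\mathbf U_i\mathbf G_i$, with $\mathbf D_i$ block-diagonal and both factors invertible. Compensated in $\mathbf A_i$ and $\mathbf V_i$, they preserve $\mathbf Y$ and the projectors.

These changes bring the first two blocks of a generic $\mathbf U_i$ to $[\mathbf I,\mathbf 0]$ and $[\mathbf 0,\mathbf I]$. Normalizing the invertible square blocks in the other two then gives $[\mathbf I,\mathbf I]$ and $[\mathbf I,\mathbf\Lambda]$. A simultaneous similarity diagonalizes $\mathbf\Lambda$ over $\mathbb C$. Thus $\mathbf U_i$ splits into $m_i$ one-dimensional components of rank two.

Start from an IVA model with $M$ sources of rank two, group consecutive sources into sets of sizes $m_i$, and apply arbitrary changes of basis as above. This defines a real rational map into the JISA parameters. By the normal form, its differential is generically onto, so preimages of null sets are null. An exact separator would therefore return the consecutively grouped projectors for almost every IVA parameter.

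Suppose that some $m_i\ge2$, and exchange a source of group $i$ with a source of another group. This relabelling preserves Lebesgue measure and $\mathbf Y$, but changes the set of grouped projectors. Hence no exact separator exists. ∎

## REFERENCES

[1] D. Lahat and C. Jutten, "Joint independent subspace analysis using second-order statistics," preprint hal-01132297v1, 2015.

[2] T. Kim, T. Eltoft, and T.-W. Lee, "Independent vector analysis: An extension of ICA to multivariate components," LNCS, vol. 3889, pp. 165–172, 2006.

[3] M. Anderson, G.-S. Fu, R. Phlypo, and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," *IEEE Trans. Signal Process.*, vol. 62, no. 17, 2014.

[4] D. Lahat and C. Jutten, "Joint independent subspace analysis: Uniqueness and identifiability," *IEEE Trans. Signal Process.*, vol. 67, no. 3, 2019.

[5] D. Lahat, C. Jutten, and H. Shapiro, "Schur's lemma for coupled reducibility and coupled normality," arXiv:1811.08467, 2018.

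[6] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, no. 9, 2001.

[7] M. Sørensen, C. I. Kanatsoulis, and N. D. Sidiropoulos, "Generalized canonical correlation analysis: A subspace intersection approach," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[8] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms. Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 3, 2008.

[9] M. Sørensen and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms. Part I: Uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 2, 2015.

[10] I. M. Gelfand and V. A. Ponomarev, "Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space," *Colloq. Math. Soc. János Bolyai*, vol. 5, 1972.

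[11] V. G. Kac, "Infinite root systems, representations of graphs and invariant theory," *Invent. Math.*, vol. 56, 1980.

[12] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.*, vol. 65, no. 1, 1992.

[13] M. Reineke, "Dimension expanders via quiver representations," arXiv:2202.07334, 2022.

[14] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[15] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, vol. 113, 2015.

[16] T. Maehara and K. Murota, "Algorithm for error-controlled simultaneous block-diagonalization of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 32, no. 2, 2011.
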